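# Nonconvex Gradient Tracking via Perturbed Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Carnevale and Notarstefano used singular perturbations and an invariance principle to prove that Gradient Tracking drives every agent to the stationary set of a smooth, radially unbounded, nonconvex cost. We give a short elementary proof under the same assumptions. The consensus error and the whole tracker, suitably scaled, form one variable on which the algorithm acts as plain averaging, up to a small relative error. Averaging contracts everything except the mean of this variable, and the decrease of the cost cancels that term. Convergence follows by adding two inequalities. The proof also gives an explicit step-size bound, independent of the initial condition and of optimal order.**

***Index Terms*—Distributed optimization, gradient tracking, nonconvex optimization, Lyapunov methods.**

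## I. Introduction

Gradient Tracking lets a network minimize a sum of private costs with a constant step-size. Each agent averages its estimate with those of its neighbors and moves along a *tracker*, a running estimate of the mean gradient [1]–[3]. Nonconvex costs over digraphs are treated in [4]. Carnevale and Notarstefano [5, Th. 2] prove convergence to the stationary set by system theory. They split the state into slow and fast parts, compute the equilibria of the fast part, solve a matrix Lyapunov equation, and join the parts through a LaSalle principle developed for that purpose.

The more direct proofs handle three quantities: the consensus error, the tracking error, and the mean descent direction. One approach derives coupled inequalities for them and closes the system by choosing Lyapunov weights and auxiliary parameters [4], [6], [7], or by summing the error recursions [8]. Another stacks the two errors in one vector, and then needs a multistep contraction estimate [9] or a similarity transformation [10] for the resulting block matrix. These works also cover features, such as gradient noise, that we do not consider, but the steps just described remain when gradients are exact.

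This letter proves [5, Th. 2] with one quantity in place of three. We never form a tracking error. Instead, we stack the consensus error with the *whole* tracker, scaled by the square root of the step-size. The nominal dynamics of this variable is the mixing matrix itself, and every other term is small relative to its norm. Thus there is no coupled system to solve, no block matrix to analyze, and no auxiliary parameter to tune. No invariance principle is needed either.

The closest earlier argument we know is that of Sun, Lu, and Hong [6]. Their potential adds to the cost the squared consensus error and the squared tracking error, the latter weighted by the step-size. We use the same weighting, applied to the whole tracker. Treating two variables as one is an idea of [9], [10]. Lemma 1, the conservation law (4), and our bound on successive iterates are standard, see, e.g., [3]. Step-size bounds of the same order are also known, see, e.g., [8] for a variant of the algorithm. Our contribution is the proof.

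Section II describes the problem and the rescaled variable, and Section III proves convergence. Section IV shows that the step-size bound has the right order. The Appendix, on which nothing else depends, recovers the general principle [5, Th. 1] by the same scaling.

*Notation:* Points of $\mathbb R^d$ are rows, and the agents' variables are stacked in matrices with $N$ rows. We use the Frobenius inner product and norm. The column of $N$ ones is $\mathbf 1$, and $J:=\mathbf 1\mathbf 1^\top/N$ is the orthogonal projection onto its span. The mean row of $v$ is $\bar v$, so $Jv=\mathbf 1\bar v$. In one-step computations we drop the index $t$ and write $+$ for $t+1$.

## II. Problem Set-Up and Gradient Tracking as Perturbed Averaging

### A. Preliminaries

A network of $N$ agents seeks to solve

$$\min_{\xi\in\mathbb R^d} f(\xi),\qquad f:=\sum_{i=1}^N f_i. \tag{1}$$

The agents communicate over a digraph with a self-loop at each node. The matrix $W\in\mathbb R^{N\times N}$ has $w_{ij}>0$ if $(i,j)$ is an edge and $w_{ij}=0$ otherwise. The assumptions are those of [5].

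*Assumption 1 (Costs):* Each $f_i$ is differentiable with $\beta$-Lipschitz gradient, where $\beta>0$, and $f$ is radially unbounded.

*Assumption 2 (Network):* $W$ is doubly stochastic and its digraph is strongly connected.

Let $x\in\mathbb R^{N\times d}$ have rows $x_i$, and let $\nabla F(x)$ have rows $\nabla f_i(x_i)$. The map $\nabla F$ is $\beta$-Lipschitz. The algorithm in [5, eq. (4)], with step-size $\gamma>0$ and $\mathbf 1^\top z^0=0$, is

$$x^{+}=Wx-z-\gamma\nabla F(x),\qquad z^{+}=Wz-\gamma(I-W)\nabla F(x). \tag{2}$$

In terms of the tracker $s:=z/\gamma+\nabla F(x)$, it takes the usual form

$$x^{+}=Wx-\gamma s,\qquad s^{+}=Ws+\nabla F(x^{+})-\nabla F(x). \tag{3}$$

Since $JW=WJ=J$, (2) gives $Jz^+=Jz$. Hence $Jz=0$ at all times, that is,

$$Js=J\nabla F(x). \tag{4}$$

Let $\sigma$ be the spectral norm of $W-J$. We include a proof of the following standard fact.

*Lemma 1:* Under Assumption 2, $\sigma<1$, and every matrix $v$ with $N$ rows satisfies

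$$\|Wv\|\le\|v\|,\qquad \|Wv\|^2\le\|Jv\|^2+\sigma^2\|v\|^2. \tag{5}$$

*Proof:* For a column $a\in\mathbb R^N$, double stochasticity gives

$$\|a\|^2-\|Wa\|^2=\sum_{i,j}w_{ij}\big(a_j-(Wa)_i\big)^2\ge0,$$

which proves the first inequality. If the sum vanishes, then $a_j=(Wa)_i=a_i$ on each edge $(i,j)$, so $a$ is constant. Thus $\|Wa\|<1$ for all unit vectors $a\perp\mathbf 1$, and $\sigma<1$ by compactness. The second inequality holds because $Wv$ is the orthogonal sum of $Jv$ and $(W-J)v$. ■

### B. The Rescaled Variable

Let $e:=x-Jx$ be the consensus error, and define

$$u:=\begin{bmatrix}\sqrt\beta\,e&\ \sqrt\gamma\,s\end{bmatrix}\in\mathbb R^{N\times2d},\qquad \varepsilon:=\sqrt{\beta\gamma}.$$

By definition, and since $Je=0$,

$$\|e\|\le\frac{\|u\|}{\sqrt\beta},\qquad \|s\|\le\frac{\|u\|}{\sqrt\gamma},\qquad \|Ju\|^2=\gamma\|Js\|^2. \tag{6}$$

From (3) we have $e^+=We-\gamma(I-J)s$, and therefore

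$$u^+=Wu+\begin{bmatrix}-\gamma\sqrt\beta\,(I-J)s&\ \ \sqrt\gamma\,\big(\nabla F(x^+)-\nabla F(x)\big)\end{bmatrix}. \tag{7}$$

The scaling is chosen so that both blocks of the last matrix are of order $\varepsilon\|u\|$.

## III. Convergence Analysis of Gradient Tracking

We show that the function

$$V:=f(\bar x)+\|u\|^2=f(\bar x)+\beta\|x-Jx\|^2+\gamma\|s\|^2$$

decreases along the algorithm.

*Lemma 2:* Under Assumptions 1 and 2, if $\varepsilon\le1/9$, then

$$V^+\le V-(1-\sigma^2-9\varepsilon)\|u\|^2. \tag{8}$$

*Proof:* Since $x^+-x=(W-I)e-\gamma s$, we have $\|x^+-x\|\le2\|e\|+\gamma\|s\|$. By (6), the two blocks in (7) then have norms at most $\varepsilon\|u\|$ and $(2+\varepsilon)\varepsilon\|u\|$. As $1+(2+\varepsilon)^2\le9$, this gives $\|u^+-Wu\|\le3\varepsilon\|u\|$. Using (5) and $9\varepsilon^2\le\varepsilon$, we get

$$\|u^+\|^2\le\big(\|Wu\|+3\varepsilon\|u\|\big)^2\le\|Ju\|^2+(\sigma^2+7\varepsilon)\|u\|^2. \tag{9}$$

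Next, $\bar x^+=\bar x-\gamma\bar s$. The mean value theorem gives a point $y=\bar x-\theta\gamma\bar s$, with $\theta\in[0,1]$, such that

$$\begin{aligned}
f(\bar x^+)-f(\bar x)&=-\gamma\langle\nabla f(y),\bar s\rangle=-\gamma\langle\nabla F(\mathbf 1y),Js\rangle\\
&\overset{(a)}{=}-\gamma\|Js\|^2+\gamma\langle\nabla F(x)-\nabla F(\mathbf 1y),Js\rangle\\
&\overset{(b)}{\le}-\gamma\|Js\|^2+\gamma\beta\big(\|e\|+\gamma\|s\|\big)\|s\|\\
&\overset{(c)}{\le}-\|Ju\|^2+2\varepsilon\|u\|^2.
\end{aligned}\tag{10}$$

Here (a) uses (4), (b) uses $x-\mathbf 1y=e+\theta\gamma Js$, and (c) uses (6) and $\varepsilon^2\le\varepsilon$. Adding (9) and (10) cancels $\|Ju\|^2$ and yields (8). ■

The next statement is [5, Th. 2], with an explicit threshold that does not depend on the initial condition.

*Theorem 1:* Under Assumptions 1 and 2, let

$$0<\gamma<\bar\gamma:=\frac{(1-\sigma^2)^2}{81\beta}.$$

Then every trajectory of (2) with $\mathbf 1^\top z^0=0$ satisfies, for each agent $i$,

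$$\lim_{t\to\infty}\|x_i^t-\bar x^t\|=0,\qquad \lim_{t\to\infty}\ \inf_{\xi:\,\nabla f(\xi)=0}\|x_i^t-\xi\|=0.$$

*Proof:* The bound on $\gamma$ says that $\delta:=1-\sigma^2-9\varepsilon>0$, so Lemma 2 applies. The function $f$ is continuous and radially unbounded, so it has a minimum value $f^\star$ and bounded sublevel sets. Summing (8) gives

$$f(\bar x^t)\le V^0\ \text{ for all }t,\qquad \delta\sum_{t=0}^\infty\|u^t\|^2\le V^0-f^\star.$$

Hence $\bar x^t$ is bounded, $e^t\to0$, and $s^t\to0$.

Suppose that $x_i^t\to\xi$ along a subsequence. Since $e^t\to0$, every $x_j^t$ tends to $\xi$ along it. Passing to the limit in (4), which reads $\sum_js_j^t=\sum_j\nabla f_j(x_j^t)$, gives $\nabla f(\xi)=0$. Thus $x_i^t$ is a bounded sequence whose limit points are all stationary, so its distance from the stationary set tends to zero. ■

The same inequality gives linear convergence in the strongly convex case, cf. [5, Prop. 1].

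*Proposition 1:* In the setting of Theorem 1, suppose that $f$ is $\mu$-strongly convex with minimizer $x^\star$. Then $\|x_i^t-x^\star\|=O\big((1-\delta/\kappa)^{t/2}\big)$ for each $i$, where $\kappa:=1+2N/(\mu\gamma)$.

*Proof:* By (4), $\nabla f(\bar x)=\mathbf 1^\top\big(s+\nabla F(Jx)-\nabla F(x)\big)$. Hence, by (6),

$$\|\nabla f(\bar x)\|\le\sqrt N\big(\|s\|+\beta\|e\|\big)\le2\sqrt{N/\gamma}\,\|u\|.$$

Strong convexity gives $f(\bar x)-f^\star\le\|\nabla f(\bar x)\|^2/(2\mu)$, so $V-f^\star\le\kappa\|u\|^2$. Then (8) yields $V^+-f^\star\le(1-\delta/\kappa)(V-f^\star)$. The claim follows from $V-f^\star\ge\frac\mu2\|\bar x-x^\star\|^2+\beta\|e\|^2$. ■

## IV. Example: Order of the Step-Size Bound

Fix $\sigma\in[0,1)$ and take $N=2$, $d=1$, $f_1(\xi)=f_2(\xi)=\beta\xi^2/2$, and

$$W=\frac12\begin{bmatrix}1-\sigma&1+\sigma\\1+\sigma&1-\sigma\end{bmatrix}.$$

Both assumptions hold, $W-J$ has spectral norm $\sigma$, and $a:=(1,-1)^\top$ satisfies $Wa=-\sigma a$.

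If $\gamma>(1-\sigma)^2/(2\beta)$, the polynomial $(q+\sigma)^2+\beta\gamma(q-1)$ is negative at $q=-1$, so it has a root $q<-1$. Then

$$x^t=q^ta,\qquad s^t=-\gamma^{-1}(q+\sigma)\,q^ta$$

is an unbounded solution of (3) with $\mathbf 1^\top z^0=0$. Consequently, no threshold depending only on $\beta$ and $\sigma$ can exceed $(1-\sigma)^2/(2\beta)$, which is less than $41\bar\gamma$.

## V. Conclusion

After rescaling, Gradient Tracking is a small perturbation of averaging. One estimate for the averaging step and one for the cost add up to a descent inequality. This proves the convergence theorem of [5] in full, with an explicit step-size bound, and gives the linear rate for strongly convex costs.

## Appendix

### A. The General Invariance Principle

The scaling by $\sqrt\gamma$ also shortens the proof of [5, Th. 1]. Here we keep the Lyapunov function of [5] and change only the estimates. Consider

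$$x^+=x+\gamma\phi(x,\zeta),\qquad \zeta^+=g(\zeta,x,\gamma), \tag{11}$$

with $x\in\mathbb R^n$ and $\zeta\in\mathbb R^m$. Let $h_\gamma(x)$ be a fixed point of $g(\cdot,x,\gamma)$, and set $p(x):=\phi(x,h_\gamma(x))$.

*Proposition 2:* Suppose that the following holds for all small $\gamma>0$, with positive constants $L,b_k,c_k$ independent of $\gamma$. The maps $\phi$ and $h_\gamma$ are $L$-Lipschitz, and there are a function $Y$ and a radially unbounded function $U$ such that, for all values of the arguments,

$$b_1\|\psi\|^2\le Y(\psi)\le b_2\|\psi\|^2, \tag{12a}$$

$$Y\big(g(\psi+h_\gamma(x),x,\gamma)-h_\gamma(x)\big)\le Y(\psi)-b_3\|\psi\|^2, \tag{12b}$$

$$|Y(\psi)-Y(\psi')|\le b_4\|\psi-\psi'\|\big(\|\psi\|+\|\psi'\|\big), \tag{12c}$$

$$U(x+\gamma p(x))\le U(x)-c_1\gamma\|p(x)\|^2, \tag{13a}$$

$$U(x+v)-U(x+v')\le c_2\|p(x)\|\|v-v'\|+c_3\big(\|v\|^2+\|v'\|^2\big). \tag{13b}$$

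Then, for all sufficiently small $\gamma$, the distance of every trajectory of (11) from the set $\{(\xi,h_\gamma(\xi)):p(\xi)=0\}$ tends to zero.

*Proof:* Take $\gamma\le1$ and define

$$\psi:=\zeta-h_\gamma(x),\qquad v:=x^+-x,\qquad r^2:=\|\psi\|^2+\gamma\|p(x)\|^2.$$

The letter $C$ denotes constants independent of $\gamma$ and of the state. We have $\|v-\gamma p(x)\|\le\gamma L\|\psi\|$, and hence $\|v\|\le C\sqrt\gamma\,r$. Conditions (13), with $v'=\gamma p(x)$, give

$$U(x^+)-U(x)\le-c_1\gamma\|p(x)\|^2+C\sqrt\gamma\,r^2.$$

Let $\psi':=\zeta^+-h_\gamma(x)$. By (12a) and (12b), $\|\psi'\|\le Cr$. Moreover, $\|\psi^+-\psi'\|\le L\|v\|\le C\sqrt\gamma\,r$. Thus (12b) and (12c) give

$$Y(\psi^+)-Y(\psi)\le-b_3\|\psi\|^2+C\sqrt\gamma\,r^2.$$

For small $\gamma$, the sum $U+Y$ therefore decreases by at least $\frac12\min\{c_1,b_3\}\,r^2$ at each step.

Taking $v=0$ or $v'=0$ in (13b) shows that $U$ is continuous, so it is bounded below and has bounded sublevel sets. As in Theorem 1, $r$ tends to zero, $x^t$ is bounded, and $x^t$ approaches the zero set of the continuous map $p$. The claim follows from $\|\zeta-h_\gamma(\xi)\|\le\|\psi\|+L\|x-\xi\|$. ■

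*Remark 1:* In [5], condition (13a) appears without the factor $\gamma$ on the right, which is a stronger hypothesis when $\gamma\le1$. The limit set there is described through the largest subset of $\{p=0\}$ that is invariant under $x\mapsto x+\gamma p(x)$. This is all of $\{p=0\}$, since each zero of $p$ is a fixed point. Hence Proposition 2 contains [5, Th. 1].
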